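# Lipschitz Approximate Gradients of the Moreau-Yosida Regularization: Lower Bounds and an Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Wei-Yao-Liu conjugate gradient algorithm of Hu, Liu and Wang rests on a Lipschitz inequality for approximate Moreau-Yosida gradients at consecutive iterates. We study how many inexact proximal evaluations per point are needed to secure this inequality for all pairs of points, by a deterministic procedure with a fixed tolerance and no memory. If the procedure uses only approximate gradients within a bounded distance of its input, then exactly $n+1$ evaluations are necessary and sufficient for a Lipschitz output with bounded error on $R^n$. This holds for adaptive evaluations and arbitrarily small tolerances. If function values and distant points are also allowed, a continuous output with small constant error still needs $(n-1)/4$ evaluations. For linear formulas with small constant error, a Lipschitz constant independent of $n$ costs exponentially many evaluations. In contrast, an adaptive algorithm comes within a factor $1+\theta$ of the optimal constant with $O(n^5/\theta^2)$ evaluations of very small tolerance.

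**Keywords** Nonsmooth convex minimization, Moreau-Yosida regularization, Wei-Yao-Liu conjugate gradient algorithm, Inexact oracle, Lower bound.

## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nonsmooth. For $\lambda>0$, its Moreau-Yosida regularization is

$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{1}$$

If $p(x)$ is the minimizer in (1), then $g(x)=\nabla F(x)=(x-p(x))/\lambda$, and $g$ is $1/\lambda$-Lipschitz. In computation one only has a point $p^a(x)$ with

$$F^a(x):=f(p^a(x))+\frac1{2\lambda}\|p^a(x)-x\|^2\le F(x)+\varepsilon,\tag{2}$$

and the approximate gradient $g^a(x)=(x-p^a(x))/\lambda$.

Hu, Liu and Wang [7] insert approximate gradients $g_k$ into the Wei-Yao-Liu (WYL) iteration $x_{k+1}=x_k+\alpha_kd_k$, where

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{\|g_k\|^2}\,d_k,\qquad 0<\alpha_k\le\frac{1-\xi}{2L}\frac{\|g_k\|^2}{\|d_k\|^2},\tag{3}$$

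and $\xi\in(0,1)$. Put $s=x_{k+1}-x_k$ and $y=g_{k+1}-g_k$. Proposition 2.6 of [7] asserts that, for some $l,L>0$ and all large $k$,

$$\langle s,y\rangle\ge l\|s\|^2,\qquad \|y\|^2\le L\langle s,y\rangle,\tag{4}$$

and hence

$$\|y\|\le L\|s\|.\tag{5}$$

As in Lu, Wei and Mo [15], (3) and (5) give

$$\|d_{k+1}+g_{k+1}\|\le\frac{2\|g_{k+1}\|\,\|y\|\,\|d_k\|}{\|g_k\|^2}\le(1-\xi)\|g_{k+1}\|.\tag{6}$$

This estimate yields the sufficient descent and trust region properties in [7].

That proposition is quoted from Rauf and Fukushima [17], who treat strongly convex $f$. Condition (2) alone does not imply (5), because the errors at two nearby points are unrelated. Since the algorithm of [7] chooses its tolerance before its steplength, the natural strengthening is an approximate gradient $G$ for which (4) and (5) hold with $s=x-x'$ and $y=G(x)-G(x')$ for *all* $x,x'$. We ask how far this strengthening is possible when the inner solver is only known to satisfy (2). For deterministic procedures with a fixed tolerance and no memory, we prove the following.

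1. If only values of $g^a$ within a bounded distance of $x$ are used, then (5) with bounded error requires exactly $n+1$ solves of (2) per point (Theorems 3.1 and 4.1).
2. If $F^a$ and distant points may be used, continuity with small constant error already requires $(n-1)/4$ solves (Theorem 4.2).
3. A linear formula with error at most $1/(8\lambda)$ and constant $L$ requires $\frac14\exp(n/(512\lambda^2L^2))$ solves (Theorem 4.3).
4. With $O(n^5/\theta^2)$ adaptive solves, (5) holds with $L=(1+\theta)/\lambda$ and any prescribed error. At the price of a bias proportional to $\theta$, both (4) and (5) hold with $L=1/\lambda$ for every convex $f$ (Theorem 3.2).

The lower bounds concern the all-pairs form of (5). They do not exclude (5) along a single run whose tolerances are tied to its steps, and they do not refute the convergence theorem of [7].

The closest earlier work concerns black-box smoothing of nonconvex Lipschitz functions. Kornowski and Shamir [11] showed that efficient translation-invariant smoothing incurs a dimension-dependent constant. Jordan et al. [9] excluded dimension-free deterministic smoothing that preserves approximate stationarity, and Kornowski [10] made that bound exponential. Those results rely on nonconvexity. Here $f$ is convex and $g$ is available to any accuracy, so the whole cost lies in making the outputs consistent. Local Lipschitz filters [8, 14] impose a similar consistency on arbitrary real functions on graphs, and need exponentially many lookups in general.

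The number $n+1$ is familiar from Lebesgue's covering theorem and from list replicability [3]. Covering arguments do not directly control adaptive evaluations, and adaptivity can lower topological bounds exponentially [12]. We use the Brouwer degree instead. Our algorithm combines Kuhn's triangulation [13], Blackwell's approachability argument [2], and rapidly decreasing scales in the manner of Nash [16]. The random direction in Theorem 4.3 follows an idea of [11].

Section 2 fixes the model and collects known facts. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Replacing $(f,\varepsilon)$ by $(\lambda f,\lambda\varepsilon)$, we assume from now on that $\lambda=1$. For general $\lambda$, gradient errors and the constants $l,L$ are divided by $\lambda$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The floor $\lfloor\cdot\rfloor$ acts coordinatewise.

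An *oracle* for $f$ is any map $p^a$ satisfying (2) everywhere. A *call* at $z$ returns $g^a(z)$ and $F^a(z)$.

A *$q$-call procedure* fixes a tolerance $\varepsilon>0$ of its choice. On input $x$, it makes at most $q$ calls and returns a vector $G(x)$. Each call point, and the output, is an arbitrary function of $x$ and of the answers received so far for this input. The procedure is *local* if it ignores $F^a$ and calls only within a fixed distance $r$ of $x$.

**Proposition 2.1** ([1, 6])
(i) The map $R(x)=x-2g(x)$ is 1-Lipschitz.
(ii) Every oracle satisfies $\|g^a-g\|\le\sqrt{2\varepsilon}$.
(iii) A convex function $F$ whose gradient has Lipschitz constant less than 1 is the regularization of the finite convex function $f=(F^*-\frac12\|\cdot\|^2)^*$.

The second part of the next proposition is the integral formula for the Brouwer degree, combined with homotopy invariance.

**Proposition 2.2** ([4, 5])
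(i) Lipschitz maps are differentiable almost everywhere. Two of them have equal Jacobians almost everywhere on the set where they agree.
(ii) Let $\Gamma$ be a Lipschitz map from a closed ball $\Omega\subset R^k$ to $R^k$. Let $A$ be an invertible affine map, and let $\omega$ be a continuous probability density supported in $A(\Omega)$. If $\|\Gamma(x)-A(x)\|<\|A(x)-y\|$ for all $x\in\partial\Omega$ and $y\in\operatorname{supp}\omega$, then

$$\int_\Omega\omega(\Gamma(x))\det D\Gamma(x)\,dx=\operatorname{sign}\det DA.$$

**Proposition 2.3** ([18])
Let $Z\subset R^n$ be finite. Data $(F_v,g_v)_{v\in Z}$ are the values and gradients of a convex function with 1-Lipschitz gradient if and only if

$$F_v\ge F_w+\langle g_w,v-w\rangle+\tfrac12\|g_v-g_w\|^2\qquad\text{for all }v,w\in Z.$$

We also use interpolation on Kuhn's triangulation. For $y\in R^d$ and $v\in\mathbb Z^d$, let $w_v(y)$ be the measure of the set of $a\in[0,1)$ with $\lfloor y+a\mathbf 1\rfloor=v$, where $\mathbf 1=(1,\dots,1)$. Each coordinate of $\lfloor y+a\mathbf 1\rfloor$ jumps at most once as $a$ increases, which gives the following classical facts.

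**Proposition 2.4**
(i) At most $d+1$ weights $w_v(y)$ are nonzero, and their nodes satisfy $\|v-y\|_\infty\le1$. Moreover,

$$\sum_vw_v(y)=1,\qquad\sum_vw_v(y)v=y,\qquad\sum_v|w_v(y)-w_v(y')|\le2\|y-y'\|_1.$$

(ii) For $\psi:\mathbb Z^d\to R^n$, the interpolant $\Phi(y)=\sum_vw_v(y)\psi(v)$ is continuous. It is affine on each cell cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$ $(i<j)$. On each cell, $\partial_i\Phi=\psi(v)-\psi(v-e_i)$ for two vertices $v$ and $v-e_i$ of that cell.

## 3. Algorithm

Interpolation on one grid already gives (5), with a constant that depends on $n$.

**Theorem 3.1**
For every $\delta>0$ there is a local $(n+1)$-call procedure such that, for every convex $f$ and every oracle, $G$ is $2\sqrt n$-Lipschitz and $\|G-g\|\le\delta$ on $R^n$.

*Proof*
Take $h=\delta/(2\sqrt n)$, $\sqrt{2\varepsilon}=h/2$ and $G(x)=\sum_vw_v(x/h)g^a(hv)$. By Propositions 2.1 and 2.4, the error is at most $\sqrt nh+h/2\le\delta$, and each column of $DG$ has norm at most 2. □

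Only the columns of this Jacobian are controlled, and they may all point the same way. To remove the factor $\sqrt n$, we average interpolants on successively finer grids. Each new grid is aligned with the right singular vectors of the Jacobian accumulated so far. This requires interpolants with continuous Jacobians.

Fix $\theta\in(0,1]$, and put $\rho=1+\theta/4$ and $\nu=(1,2,\dots,n)/(n+1)$. Let $R^a(z)=z-2g^a(z)$. For an orthogonal matrix $Q$ and $h>0$, let $\Phi$ be the interpolant of $\psi(v)=R^a(hQv)$, and define

$$\Psi_{Q,h}(x)=\int_0^1\Phi(Q^Tx/h+b\nu)\,db.\tag{7}$$

**Algorithm 3.1.** Aligned Interpolation.

**Step 0:** Given $x\in R^n$ and $\theta,\delta\in(0,1]$, set

$$m=\Big\lceil\frac{36n}{\theta^2}\Big\rceil,\quad\kappa=\frac{\theta}{312n^6},\quad h_j=\frac{\delta\kappa^{j-1}}{3\sqrt n},\quad\sqrt{2\varepsilon}=\frac{\theta h_m}{16}.$$

Let $M_0=0\in R^{n\times n}$ and $j=1$.

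**Step 1:** For matrices $A\in n^{-1/2}\mathbb Z^{n\times n}$, set $\pi_A=w_{\sqrt nA}(\sqrt nM_{j-1})$, using the weights in dimension $d=n^2$.

**Step 2:** For each $A$ with $\pi_A>0$, take a singular value decomposition $A=U_A\Sigma_AQ_A^T$ by a rule that depends only on $A$.

**Step 3:** Compute

$$S_j=\sum_A\pi_A\Psi_{Q_A,h_j}(x),\qquad M_j=M_{j-1}+\sum_A\pi_AD\Psi_{Q_A,h_j}(x).$$

**Step 4:** If $j<m$, increase $j$ by one and return to Step 1. Otherwise output $S(x)=\frac1m\sum_{j=1}^mS_j$.

The first lemma describes the building block (7).

**Lemma 3.1**
Let $\sqrt{2\varepsilon}\le\theta h/16$ and $\Psi=\Psi_{Q,h}$. Then $\Psi$ is differentiable, and:
(i) $\Psi(x)$ and $D\Psi(x)$ are determined by at most $4n^2$ calls within distance $2\sqrt nh$ of $x$;
(ii) $\|\Psi-R\|\le3\sqrt nh$;
(iii) $\|D\Psi(x)Qe_i\|\le\rho$ for all $i$, and so $\|D\Psi(x)\|_F\le2\sqrt n$;
(iv) $D\Psi$ is $12n^4/h$-Lipschitz in the Frobenius norm.

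*Proof*
Write $y=Q^Tx/h$. Since $\|R^a-R\|\le\theta h/8$, we have $\|\psi(v)-\psi(v-e_i)\|\le\rho h$. Each of the $n(n+1)/2$ linear forms $\ell(y)=y_i$ or $y_i-y_j$ satisfies $1/(n+1)\le|\ell(\nu)|<1$. Hence $y+b\nu$ lies in an open cell for all but finitely many $b\in[0,1]$. By dominated convergence,

$$D\Psi(x)Q=\frac1h\int_0^1D\Phi(y+b\nu)\,db,\tag{8}$$

which proves (iii).

The nodes used in (7) and (8) are the values taken by $\lfloor y+a\mathbf 1+b\nu\rfloor$ on sets of positive area in the square $0\le a,b\le1$. Each coordinate jumps across at most two lines, and $2n$ lines cut the square into at most $2n^2+n+1\le4n^2$ regions. Each node satisfies $\|v-y\|_\infty\le2$. This gives (i) and (ii).

For (iv), fix $y,y'$ and a form $\ell$. The set of $b\in[0,1]$ for which an integer lies between $\ell(y+b\nu)$ and $\ell(y'+b\nu)$ has measure at most $(n+1)\sqrt2\|y-y'\|$. Summing over $\ell$, the two points share a cell outside a set of measure $3n^3\|y-y'\|$. On that set, the two values of $h^{-1}D\Phi$ differ by at most $4\sqrt n$ in the Frobenius norm. Now (8) gives (iv). □

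The next lemma shows what the alignment achieves.

**Lemma 3.2**
For every $x$, Algorithm 3.1 gives $\|M_m\|\le(1+3\theta/4)m$.

*Proof*
Let $\Delta_j(M)$ be the Frobenius distance from $M$ to the convex set $C_j=\{P:\|P\|\le j\rho\}$. Fix $j$ and a matrix $A=U\Sigma Q^T$ from Step 2, with singular values $\sigma_i$. Put

$$J_A=D\Psi_{Q,h_j}(x),\qquad W=U\big(\Sigma-(j-1)\rho I\big)_+Q^T.$$

Then $\|W\|_F=\Delta_{j-1}(A)$ and $A-W+\rho UQ^T\in C_j$. By Lemma 3.1(iii),

$$\langle W,J_A-\rho UQ^T\rangle=\sum_i\big(\sigma_i-(j-1)\rho\big)_+\big(\langle Ue_i,J_AQe_i\rangle-\rho\big)\le0.$$

Therefore

$$\Delta_j(A+J_A)^2\le\|W+J_A-\rho UQ^T\|_F^2\le\Delta_{j-1}(A)^2+4\rho^2n.$$

By Proposition 2.4(i), $\sum_A\pi_AA=M_{j-1}$, and $\|A-M_{j-1}\|_F^2\le n$ whenever $\pi_A>0$. If $P$ is the point of $C_{j-1}$ nearest to $M_{j-1}$, it follows that

$$\sum_A\pi_A\Delta_{j-1}(A)^2\le\sum_A\pi_A\|A-P\|_F^2\le\Delta_{j-1}(M_{j-1})^2+n.$$

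Since $M_j=\sum_A\pi_A(A+J_A)$ and $\Delta_j^2$ is convex, we obtain $\Delta_j(M_j)^2\le\Delta_{j-1}(M_{j-1})^2+9n$. Thus $\|M_m\|\le m\rho+3\sqrt{mn}\le(1+3\theta/4)m$. □

The grids themselves depend on $x$. The rapid decrease of $h_j$ makes this dependence harmless.

**Lemma 3.3**
The map $S$ is $(1+\theta)$-Lipschitz, and $\|S-R\|\le\delta$.

*Proof*
The error bound follows from Lemma 3.1(ii), because $S(x)$ is a convex combination of values $\Psi_{Q,h_j}(x)$.

We show by induction that $x\mapsto M_j(x)$ is $13n^4/h_j$-Lipschitz in the Frobenius norm. This is trivial for $j=0$. If it holds for $j-1$, then $M_{j-1}$ has constant $13n^4\kappa/h_j$. By Proposition 2.4(i), the weights of round $j$ then satisfy

$$\sum_A|\pi_A(x')-\pi_A(x)|\le2n^{3/2}\,\frac{13n^4\kappa}{h_j}\|x'-x\|.\tag{9}$$

By (9) and Lemma 3.1(iii),(iv), the constant of $M_j$ is at most

$$\frac{(1+4n^2)13n^4\kappa+12n^4}{h_j}\le\frac{13n^4}{h_j}.$$

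This completes the induction. Writing $\Psi_A=\Psi_{Q_A,h_j}$, we have

$$S_j(x')-S_j(x)=\sum_A\pi_A(x)\big(\Psi_A(x')-\Psi_A(x)\big)+\sum_A\big(\pi_A(x')-\pi_A(x)\big)\big(\Psi_A(x')-R(x')\big).$$

The first sum equals $(M_j(x)-M_{j-1}(x))(x'-x)+o(\|x'-x\|)$. By (9) and Lemma 3.1(ii), the second has norm at most $78n^6\kappa\|x'-x\|=\frac\theta4\|x'-x\|$. Averaging over $j$ and using Lemma 3.2, we get

$$\limsup_{x'\to x}\frac{\|S(x')-S(x)\|}{\|x'-x\|}\le1+\theta.$$

This holds at every $x$, so the global bound follows along segments. □

**Theorem 3.2**
Algorithm 3.1 is local and makes at most $300n^5/\theta^2$ calls. For every convex $f$ and every oracle:
(i) $G_0(x)=\frac12(x-S(x))$ is $(1+\theta)$-Lipschitz, and $\|G_0-g\|\le\delta$;
(ii) $G(x)=\frac12\big(x-S(x)/(1+2\theta)\big)$ satisfies (4) and (5) for all pairs of points with $l=\theta/6$ and $L=1$, and

$$\|G(x)-g(x)\|\le\delta+\theta\|x-2g(x)\|.$$

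*Proof*
There are at most $m(n^2+1)4n^2\le300n^5/\theta^2$ calls, all within distance $\delta$ of $x$. Since $g(x)=\frac12(x-R(x))$, Lemma 3.3 gives (i) and the error bound in (ii). For $s=x-x'$ and $y=G(x)-G(x')$, it also gives

$$\|s-2y\|\le\frac{1+\theta}{1+2\theta}\|s\|\le\Big(1-\frac\theta3\Big)\|s\|.$$

Squaring yields $\|y\|^2\le\langle s,y\rangle$, and hence (5). Taking the inner product of $s-2y$ with $s$ yields $\langle s,y\rangle\ge\theta\|s\|^2/6$. □

**Remarks.**
(i) With $g_k=G(x_k)$, estimate (6) holds for every step allowed by (3), with the known constant $L=1$. The map $G$ need not be a gradient, and we make no claim about the line search of [7].

(ii) A bias growing with $\|x\|$ is unavoidable in part (ii), because (4) forces linear growth of $G$ even when $f=0$. No constant below 1 is possible in part (i), as $f=t\|\cdot\|^2$ with large $t$ shows.

(iii) Theorem 3.2 counts oracle calls in exact arithmetic. Its tolerance is very small: $\ln(1/\varepsilon)=O(n\theta^{-2}\ln(2n/\theta)+\ln(1/\delta))$.

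## 4. Lower Bounds

We first show that the number of calls in Theorem 3.1 is optimal. The reason is that a Lipschitz approximation of a rigid motion has the same degree as that motion, while $n$ values of the motion do not reveal its orientation.

**Theorem 4.1**
Let $L$ and $\delta$ be any finite constants. Suppose that a local $q$-call procedure returns an $L$-Lipschitz map $G$ with $\|G-g\|\le\delta$ on $R^n$, for every linear $f$ and every oracle. Then $q\ge n+1$.

*Proof*
Suppose that $q\le n$. Adding unused calls at $x$, we may assume that exactly $n$ calls are made.

Write an isometry of $R^n$ as $Tx=B(x-t)$ with $B\in O(n)$, and put $\det T=\det B$. Let $dT=dB\,dt$, where $dB$ is the Haar probability measure. The measure $dT$ is invariant under $T\mapsto T\circ P$ for every isometry $P$. Define

$$a_T(z)=\sigma\big\lfloor T\lfloor z\rfloor\big\rfloor,\qquad\sigma=\frac{\sqrt{2\varepsilon}}{r+1+2\sqrt n}.$$

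We run the procedure with the answers $g^a=a_T$. These answers are legitimate locally. Indeed, for $f=\langle b,\cdot\rangle$ we have $g\equiv b$, and (2) says exactly that $\|g^a-b\|\le\sqrt{2\varepsilon}$. So, within distance $r+1$ of any point $x_0$, the map $a_T$ agrees with an oracle for $b=\sigma Tx_0$. For inputs within distance 1 of $x_0$, the procedure cannot tell the two apart. Its output $G_T$ is therefore well defined and locally $L$-Lipschitz, hence $L$-Lipschitz on $R^n$, and

$$\|G_T(x)-\sigma Tx\|\le\delta.$$

Fix a continuous probability density $\omega$ supported in the unit ball, and put

$$\eta(x,T)=\omega(G_T(x))\det DG_T(x).$$

Then $|\eta|\le L^n\max\omega$, and $\eta=0$ unless $\|x-t\|\le K:=(1+\delta)/\sigma$. Proposition 2.2(ii), applied on a large ball centered at $t$, gives

$$\int_{R^n}\eta(x,T)\,dx=\det T.\tag{10}$$

On any fixed ball, $G_T$ is determined by finitely many integer vectors $\lfloor Tv\rfloor$. Thus only countably many restrictions of $G_T$ to that ball occur, each for a Borel set of $T$. It follows that $\eta$ is measurable. By Proposition 2.2(i), for almost every $x$, the equality $G_T(x)=G_{T'}(x)$ implies $\eta(x,T)=\eta(x,T')$ for all $T,T'$.

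Fix such an $x$, and divide the isometries into countably many classes according to the $n$ answers received on input $x$. The function $\eta(x,\cdot)$ is constant on each class. The answers determine the call points $z_1,\dots,z_n$. So a class is defined by prescribing $\lfloor T\lfloor z_i\rfloor\rfloor$ for $i=1,\dots,n$, and it has finite measure.

Let $P$ be the reflection in an affine hyperplane through the $n$ points $\lfloor z_i\rfloor$. The map $T\mapsto T\circ P$ preserves the class and the measure, and it reverses $\det T$. Hence $\det T$ has integral zero over every class, and

$$\int\eta(x,T)\det T\,dT=0\qquad\text{for almost every }x.\tag{11}$$

Now let $I_N(T)=\det T\int_{\|x\|\le N}\eta(x,T)\,dx$. By (11) and Fubini's theorem, $\int I_N\,dT=0$. On the other hand, (10) gives $I_N=1$ when $\|t\|\le N-K$. Also $I_N=0$ when $\|t\|>N+K$, and $|I_N|$ is bounded independently of $N$. Therefore

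$$\int I_N\,dT=\operatorname{vol}\{\|t\|\le N\}+O(N^{n-1}),$$

which is positive for large $N$. This is a contradiction. □

The answers used above are legitimate only locally, and they come without function values. To treat all procedures, we use genuine convex functions with the following oracle. Let $\Lambda=h\mathbb Z^n$ with $nh^2\le8\varepsilon$, let $\hat z$ be a nearest point of $\Lambda$ to $z$, chosen by a fixed rule, and put $p^a(z)=p(\hat z)$. Expanding the square in (2) gives

$$g^a(z)=g(\hat z)+z-\hat z,\qquad F^a(z)=F(\hat z)+\langle g(\hat z),z-\hat z\rangle+\tfrac12\|z-\hat z\|^2.\tag{12}$$

By convexity, $F^a(z)\le F(z)+\varepsilon$, so this is an oracle.

The next lemma lets us pass from continuous outputs to Lipschitz ones.

**Lemma 4.1**
Let $\Gamma_1,\dots,\Gamma_N$ be continuous maps from a closed ball to $R^k$. They have arbitrarily accurate uniform Lipschitz approximations $\tilde\Gamma_i$ such that $\Gamma_i(u)=\Gamma_j(u)$ implies $\tilde\Gamma_i(u)=\tilde\Gamma_j(u)$.

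*Proof*
Working coordinatewise, we may assume that the maps are real-valued. Choose Lipschitz functions $\psi_i$ with $|\psi_i-\Gamma_i|\le\tau$. Let $V(u)=\bigcup_j[\psi_j(u)-\tau,\psi_j(u)+\tau]$, and set

$$\tilde\Gamma_i(u)=\psi_i(u)-\operatorname{meas}\big(V(u)\cap(-\infty,\psi_i(u)]\big).$$

This function is Lipschitz and lies within $(2N+1)\tau$ of $\Gamma_i$. If $\Gamma_i(u)=\Gamma_j(u)$, the interval between $\psi_i(u)$ and $\psi_j(u)$ is contained in $V(u)$, so the new values agree. □

**Theorem 4.2**
There is an absolute constant $\delta_0>0$ with the following property. Suppose that, for every convex $f$ and every oracle, a $q$-call procedure returns a map $G$ that is continuous on the closed unit ball and satisfies $\|G-g\|\le\delta_0$ there. Then $q\ge(n-1)/4$.

*Proof*
Let $k=\lfloor n/2\rfloor$, and suppose that $2q<k$. Write $z'$ and $z''$ for the first and second blocks of $k$ coordinates of $z$. Let $\chi$ be a smooth radial function with a fixed profile, equal to 1 on the unit ball and supported in $\{\|z\|<2\}$. For $B\in O(k)$, put

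$$\phi_B(z)=c\,\chi(z)\langle z',Bz''\rangle,$$

where the absolute constant $c>0$ is small enough that $\|\nabla^2\phi_B\|\le1/8$. Set $\delta_0=c/4$.

For $v\in\Lambda$, choose $\alpha_v\in[0,\gamma)$ and $\beta_v\in[0,\gamma)^n$ so that $\phi_B(v)+\alpha_v\in\gamma\mathbb Z$ and $\nabla\phi_B(v)+\beta_v\in\gamma\mathbb Z^n$. They vanish when $\|v\|\ge2$. Define

$$F_B(z)=\tfrac14\|z\|^2+\phi_B(z)+\sum_{v\in\Lambda}\chi\Big(\frac{4(z-v)}h\Big)\big(\alpha_v+\langle\beta_v,z-v\rangle\big).$$

The terms of the sum have disjoint supports. For small $\gamma>0$, uniformly in $B$, the sum has gradient of norm at most $c/4$ and Hessian of norm at most $1/8$. The eigenvalues of $\nabla^2F_B$ then lie in $[1/4,3/4]$, so $F_B$ is a regularization by Proposition 2.1(iii).

Use the oracle (12). Because of the rounding, only finitely many answer maps occur as $B$ varies, each for a Borel set of $B$. Hence only finitely many outputs $G_B$ occur.

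For $u\in R^k$ with $\|u\|\le1$, let $x_u$ have second block $u$ and all other coordinates zero. Let $\Gamma_B(u)$ be the first block of $G_B(x_u)$. Then $\|\Gamma_B(u)-cBu\|\le c/2$. Lemma 4.1 gives finitely many Lipschitz maps $\tilde\Gamma_B$ with $\|\tilde\Gamma_B(u)-cBu\|\le3c/4$. For a continuous probability density $\omega$ supported in $\{\|y\|\le c/8\}$, Proposition 2.2(ii) yields

$$\int_{O(k)}\det B\int_{\|u\|\le1}\omega(\tilde\Gamma_B(u))\det D\tilde\Gamma_B(u)\,du\,dB=1.\tag{13}$$

Fix $u$, and divide $O(k)$ into finitely many classes according to the answers received on input $x_u$. By Lemma 4.1 and Proposition 2.2(i), for almost every $u$ the inner integrand of (13) is constant on each class. To contradict (13), it suffices to show that $\int_E\det B\,dB=0$ for each class $E$.

Let $v_i$ be the rounded call points of $E$, of which there are at most $q$. Membership in $E$ depends on $B$ only through the vectors $Bv_i''$ and $B^Tv_i'$. Let $O'\subset O(k)$ be the subgroup fixing every $v_i'$, with Haar probability measure $dU$. By invariance,

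$$\int_E\det B\,dB=\int_{O(k)}\int_{O'}1_E(UB)\det(UB)\,dU\,dB.$$

Fix $B$. Since $2q<k$, some hyperplane reflection $P$ fixes all the vectors $v_i'$ and $Bv_i''$. In particular, $P\in O'$. The substitution $U\mapsto UP$ preserves $dU$, $UBv_i''$ and $(UB)^Tv_i'$, and it reverses $\det(UB)$. So the inner integral is zero. This contradiction shows that $2q\ge k\ge(n-1)/2$. □

Finally, we show that Algorithm 3.1 cannot be replaced by a fixed interpolation or averaging formula. Call a procedure *linear* if

$$G(x)=\sum_{i=1}^q\mu_i(x)\,g^a(z_i(x)),$$

where the nodes $z_i$ and the real weights $\mu_i$ depend only on $x$.

**Theorem 4.3**
Suppose that, for every convex $f$ and every oracle, a linear $q$-call procedure returns a map $G$ that is $L$-Lipschitz on the closed unit ball and satisfies $\|G-g\|\le1/8$ there. Then

$$q\ge\frac14\exp\Big(\frac n{512L^2}\Big).$$

*Proof*
Use the oracle (12), and let $W_v(x)$ be the sum of the weights $\mu_i(x)$ whose nodes round to $v\in\Lambda$. If $\phi$ has a 1-Lipschitz gradient, then $F_\pm=\frac14\|\cdot\|^2\pm\frac14\phi$ are regularizations by Proposition 2.1(iii). Their outputs $G_\pm$ satisfy

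$$X_\phi(x):=\sum_vW_v(x)\nabla\phi(v)=2\big(G_+(x)-G_-(x)\big).$$

Hence $X_\phi$ is $4L$-Lipschitz and within $1/2$ of $\nabla\phi$ on the unit ball. Taking for $\phi$ a small bump near one lattice point shows that each $W_v$ is continuous.

The choice $\phi=\frac12\|\cdot\|^2$ gives $X(x)=\sum_vW_v(x)v$ with $\|X(x)-x\|\le1/2$. By the divergence theorem, $\operatorname{tr}DX$ has mean at least $n/2$ over the ball. The ball is covered by the countably many closed sets

$$E_Z=\{x:W_v(x)=0\text{ for all }v\notin Z\},\qquad Z\subset\Lambda,\quad|Z|\le q.$$

So some $E_Z$ contains a point of density at which $J=DX$ exists and $\operatorname{tr}J\ge n/2$. In particular, $\|J\|_F^2\ge n/4$.

Let $\zeta$ be a standard Gaussian vector. Since $\mathbb E\|J^T\zeta\|^4\le3\|J\|_F^4$, the Paley-Zygmund inequality gives $\|J^T\zeta\|^2\ge n/8$ with probability at least $1/12$. Put $t=2\sqrt{\ln(4q)}$. By a union bound, the inequalities

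$$|\langle\zeta,v-w\rangle|\le t\|v-w\|,\qquad v,w\in Z,$$

all hold except with probability at most $q^2e^{-t^2/2}=1/16$. Fix $\zeta$ with both properties, and let $H=\zeta\zeta^T/(t\|\zeta\|)$. Then $\|H(v-w)\|\le\|v-w\|$ on $Z$.

This last inequality is exactly the condition of Proposition 2.3 for the values and gradients of $\frac14\langle z,(I+H)z\rangle$ on $Z$. Let $\tilde F$ be the resulting convex interpolant. Its gradient is firmly nonexpansive, so $\phi=2\tilde F-\frac12\|\cdot\|^2$ has a 1-Lipschitz gradient, and $\nabla\phi(v)=Hv$ on $Z$. Thus $X_\phi=HX$ on $E_Z$. Differentiating along $E_Z$ at the point of density gives

$$16L^2\ge\|HJ\|^2=\frac{\|J^T\zeta\|^2}{t^2}\ge\frac n{32\ln(4q)},$$

which is the claimed bound. □

In particular, linear procedures with polynomially many calls have $L=\Omega(\sqrt{n/\ln n})$. Among them, the constant in Theorem 3.1 is optimal up to a factor of order $\sqrt{\ln n}$.

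## 5. Conclusions

The inequalities behind the WYL algorithm of [7] can be extended to all pairs of points and all convex objectives, at a cost that grows with the dimension. For deterministic local procedures with a fixed tolerance and no memory, the Lipschitz inequality costs exactly $n+1$ proximal solves per point. The cost remains linear in $n$ when function values and distant points are allowed. A dimension-free constant costs exponentially many solves for linear formulas and only polynomially many for adaptive ones. We have not determined the optimal number of local adaptive solves for a fixed constant $L>1$, which lies between $n+1$ and $O(n^5)$. We also leave open whether the output of such a procedure can be made the gradient of a convex function at polynomial cost.
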